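\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Stability Proof for Prescribed Performance Control of Quadrotors with Bounded Tilt and Nonvanishing Thrust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short stability proof for the prescribed performance quadrotor controller of Lapandi\'c, Verginis, Dimarogonas and Wahlberg. One barrier lemma replaces the four Lyapunov estimates of the original proof. The underactuated horizontal motion is handled by an algebraic identity, which removes the original conditions on the gains and on the attitude reference. The assumptions of bounded tilt and nonzero thrust are retained. The theorem as printed is false, and we prove it with three qualifications. The disturbances must obey the bounds that the original proof uses. A matrix built from the inertia must have positive principal minors, which is automatic when the body axes are principal axes. Finally, for boundedness of all signals, the thrust must stay away from zero. Counterexamples show that none of the three can be dropped.
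\end{abstract}

\section{INTRODUCTION}

A quadrotor moves horizontally only by tilting its thrust. Tracking controllers for such vehicles are therefore usually cascades, in which the translational loops supply a reference to the attitude loops. The coupling between these loops is the main obstacle in a stability proof, particularly when the model is unknown and the transient must meet given specifications.

Funnel control \cite{IRS,survey} and prescribed performance control (PPC) \cite{BR08,BR14} enforce such specifications by a feedback that grows without bound as the error approaches a chosen envelope. PPC was applied to an underactuated helicopter in \cite{heli}. Lapandi\'c, Verginis, Dimarogonas and Wahlberg \cite{LVDW} then designed a model-free PPC law for the full quadrotor. Their Theorem~1 asserts that the position and yaw errors stay in their funnels and that all closed-loop signals are bounded. It assumes bounded tilt, nonzero thrust, an inequality between two gains, and a bound on the attitude reference.

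Their proof, the only one we know of, uses four Lyapunov functions and an ultimate boundedness theorem. It estimates the horizontal and vertical velocities together, and absorbs the resulting cross term by completing squares. This is the origin of the gain inequality.

In this paper, we observe that the horizontal velocity loop needs no differential inequality. Its feedback term is proportional to the product of the thrust and the attitude reference. The vertical loop alone bounds the first factor, and the attitude funnel bounds the second. Every other loop is an instance of a single lemma. The proof works for all positive gains and assumes nothing about the attitude reference.

The statement in \cite{LVDW} cannot be proved verbatim, because it fails in three ways.
\begin{enumerate}
\item A thrust that is nonzero but tends to zero can be accompanied by an unbounded torque. We obtain the funnel bounds for nonzero thrust, and boundedness of all signals for thrust bounded away from zero.
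\item The yaw-rate reference contains measured angular rates, so its derivative contains the torque. The last step of the proof in \cite{LVDW} overlooks this term, and for some inertia matrices the solution ends in finite time. We assume that certain principal minors are positive. This holds for every rigid body whose body axes are principal axes, while a negative minor makes the theorem false.
\item If the disturbances may grow freely with the state, the solution can again end in finite time. We assume the bounds that the proof in \cite{LVDW} uses.
\end{enumerate}

Several ingredients come from earlier work. Bounding the loops in turn along a maximal solution is the scheme of \cite{BR14,LVDW}. For a scalar input gain, our lemma is the usual distance-to-the-boundary argument of funnel control; see \cite[Thm.~1]{BGM} for a recent short version. Matrix gains are commonly treated by quadratic Lyapunov functions, under definiteness conditions that may involve a weight \cite{ZZSC}. We use instead a linear function at each face of the error box. This idea is borrowed from the theory of oblique reflection in an orthant \cite{RW,BEK}.

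Section~\ref{sec:pre} proves the lemma and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} recalls the controller and proves the theorem. Section~\ref{sec:ex}, which the proof does not use, checks the inertia condition and gives the counterexamples. Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}

Signals are defined on an interval $[0,t^*)$ with $t^*\le\infty$. We call a signal \emph{regular} if it is $C^1$ and bounded, and has a bounded derivative.

Each component $e_i$ of an error $e\in\mathbb{R}^n$ has a performance function
\[
\rho_i(t)=(\rho_{i,0}-\rho_{i,\infty})\exp(-l_it)+\rho_{i,\infty}
\]
with positive parameters. The error is \emph{in its funnel} if $|e_i|<\rho_i$ for all $i$. Its normalized error $\xi$ and its \emph{feedback term} $u$ are then
\begin{equation}\label{eq:u}
\xi_i=\frac{e_i}{\rho_i},\qquad u_i=\frac{\sigma(\xi_i)}{\rho_i},\qquad \sigma(s)=\frac{\atanh s}{1-s^2}.
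\end{equation}
Thus $u$ is the vector written $\rho^{-1}r\varepsilon$ in \cite{LVDW}. The map $\sigma:(-1,1)\to\mathbb{R}$ is an odd smooth bijection with $\sigma'\ge1$. Hence $u$ is bounded exactly when $\xi$ stays in a compact subset of $(-1,1)^n$, and the chain rule gives
\begin{equation}\label{eq:reg}
u \text{ and } \dot e \text{ bounded}\quad\Longrightarrow\quad u\text{ regular}.
\end{equation}

A \emph{P-matrix} is a square matrix whose principal minors are all positive. Symmetric positive definite matrices are examples. We use one classical fact \cite{GN}: \emph{for every P-matrix $A$ there is a vector $w\ge0$ such that all entries of $w^TA$ are positive.} Indeed, otherwise Ville's theorem of the alternative gives a nonzero $x\ge0$ with $Ax\le0$. On the support $S$ of $x$ we then have $(A_{SS}+D)x_S=0$ for a diagonal $D\ge0$. But expansion in principal minors gives $\det(A_{SS}+D)>0$.

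\begin{lem}\label{lem}
Let $e$ be a $C^1$ error that is in its funnel on $[0,t^*)$ and satisfies
\begin{equation}\label{eq:loop}
\dot e=-\gamma(t)A(t)u+b(t).
\end{equation}
Suppose that $b$ is bounded, that the scalar $\gamma$ lies between two positive constants, and that $A$ is regular with values in a compact set of P-matrices. Then $u$ is regular.
\end{lem}

\begin{proof}
By \eqref{eq:reg} and \eqref{eq:loop}, it suffices to bound $u$. If $u$ is unbounded, then along some sequence of times $t_k$ the pair $z=(\xi,A)$ converges to a point $z^*=(\xi^*,A^*)$ for which $S=\{i:|\xi_i^*|=1\}$ is nonempty. Changing signs of coordinates preserves the form of \eqref{eq:loop} and the principal minors, so assume $\xi_i^*=1$ on $S$. Since $A^*_{SS}$ is a P-matrix, there is $w\ge0$, supported on $S$, with $(w^TA^*)_j>0$ for $j\in S$. Put
\begin{equation}\label{eq:W}
W=\sum_{i\in S}w_i(\rho_i-e_i)>0 .
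\end{equation}
Then $\dot W=\gamma w^TAu+O(1)$. As $z\to z^*$, the $u_j$ with $j\in S$ tend to $+\infty$ and the others stay bounded. So for $z$ near $z^*$, $\dot W$ is at least a positive constant times $1+\|u\|$, while $\|\dot z\|=O(1+\|u\|)$ always. Hence there are $c,\delta>0$ with
\[
\dot W\ge c\|\dot z\|\quad\text{whenever }\|z-z^*\|<\delta .
\]
Therefore $\Phi=W+c\|z-z^*\|$ is nondecreasing on any time interval on which $\Phi<c\delta$. It follows that $\Phi\ge\min\{\Phi(0),c\delta\}>0$ throughout, contradicting $\Phi(t_k)\to0$.
\end{proof}

\section{PROBLEM STATEMENT}\label{sec:prob}

The model of \cite{LVDW} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot p&=v, & m\dot v&=R_{IB}F_T+F_d-m\mathbf{g},\\
\dot\eta&=R_T\,\omega, & I\dot\omega&=-\omega\times I\omega+\tau+\tau_d .
\end{align}
\end{subequations}
The state $\chi=(p,v,\eta,\omega)$ consists of the position, the velocity, the Euler angles $\eta=(\phi,\theta,\psi)$ with $|\phi|,|\theta|<\pi/2$, and the inertial-frame angular velocity $\omega=(\omega_\phi,\omega_\theta,\omega_\psi)$. The inputs are the thrust $F_T=(0,0,F_z)$ and the torque $\tau$. Further, $m>0$ is the mass, $\mathbf{g}=(0,0,g)$ is gravity, and $R_{IB}=R_z(\psi)R_y(\theta)R_x(\phi)$ is the attitude matrix. The matrix $R_T$ is given in \eqref{eq:RT} below.

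We let $\psi$ range over $\mathbb{R}$, so that a solution does not stop at $\psi=\pm\pi$. The inertia $I=I(\eta)$ is symmetric positive definite, $C^1$, and $2\pi$-periodic in $\psi$. For a rigid body, $I=R_{IB}I_BR_{IB}^T$ with $I_B$ constant. The disturbances $F_d,\tau_d$ are continuous functions of $(\chi,\dot\chi,t)$.

The references $p_r,\psi_r$ are smooth, with bounded first and second derivatives. The errors $e_p=p-p_r$ and $e_\psi=\psi-\psi_r$ are required to satisfy, for all $t\ge0$,
\begin{equation}\label{eq:goal}
|e_{p_i}(t)|<\rho_{p_i}(t)\ \ (i=x,y,z),\qquad |e_\psi(t)|<\rho_\psi(t).
\end{equation}

\section{MAIN RESULTS}\label{sec:main}

\subsection{Preliminaries}

Write $s_\theta,c_\theta,t_\theta$ for $\sin\theta,\cos\theta,\tan\theta$, and similarly for the other angles. Let $R_\psi$ be the planar rotation by $\psi$, let $\omega_{\phi\theta}=(\omega_\phi,\omega_\theta)$, and set
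\begin{gather}
T=\begin{bmatrix}s_\theta c_\phi\\-s_\phi\end{bmatrix},\quad
\ell=t_\theta\begin{bmatrix}c_\psi\\ s_\psi\end{bmatrix},\quad
R_{\phi\theta}=\begin{bmatrix}\frac{c_\psi}{c_\theta}&\frac{s_\psi}{c_\theta}\\-s_\psi&c_\psi\end{bmatrix},\notag\\
R_T=\begin{bmatrix}R_{\phi\theta}&0\\ \ell^T&1\end{bmatrix},\quad
M=\begin{bmatrix}-s_\theta s_\phi&c_\theta c_\phi\\-c_\phi&0\end{bmatrix}R_{\phi\theta}.\label{eq:RT}
\end{gather}
Then $\det M=c_\phi^2>0$, and \eqref{eq:model} gives
\begin{equation}\label{eq:split}
\begin{gathered}
m\dot v_{xy}=F_zR_\psi T+F_{d,xy},\\
m\dot v_z=c_\theta c_\phi F_z+F_{d,z}-mg,\\
\dot T=M\omega_{\phi\theta},\qquad \dot\psi=\ell^T\omega_{\phi\theta}+\omega_\psi .
\end{gathered}
\end{equation}
We also need the matrices
\[
L=\begin{bmatrix}1&0&0\\0&1&0\\ \ell_1&\ell_2&1\end{bmatrix},\qquad G=LI^{-1}.
\]
The first two assumptions concern the solution under study, on its interval of existence.

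\begin{ass}\label{a:tilt}
$|\phi(t)|,|\theta(t)|\le\bar\pi$ for a constant $\bar\pi<\pi/2$.
\end{ass}

\begin{ass}\label{a:dist}
If $e_p$ and $v$ are bounded, then $F_d$ is bounded. If $\dot v$ and $\omega$ are bounded as well, then so is $\tau_d$.
\end{ass}

\begin{ass}\label{a:inertia}
$G(\eta)$ is a P-matrix whenever $|\phi|,|\theta|\le\bar\pi$.
\end{ass}

Assumption~\ref{a:tilt} is that of \cite{LVDW}. There the disturbances are said to be ``uniformly bounded in $t$''. If this means bounded, then Assumption~\ref{a:dist} follows. If it only means bounded in $t$ for each fixed $(\chi,\dot\chi)$, then the theorem is false (Section~\ref{sec:dist}). Assumption~\ref{a:dist} also admits drag of any growth in $v$. Assumption~\ref{a:inertia} holds for every $\bar\pi$ for a rigid body with diagonal $I_B$ (Proposition~\ref{p:ok}).

\subsection{Control Design}

The controller is that of \cite[(11)--(26)]{LVDW}, unchanged. Each error $e_\bullet$ has its own performance functions and its feedback term $u_\bullet$ given by \eqref{eq:u}. All gains $k_\bullet$ are positive scalars.

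\subsubsection{Position}
\[
v_r=-k_pu_p,\qquad e_v=v-v_r .
\]

\subsubsection{Velocity}
\begin{equation}\label{eq:Tr}
F_z=-k_{v_z}u_{v_z},\qquad T_r=-\frac{k_{v_{xy}}}{F_z}R_\psi^Tu_{v_{xy}} .
\end{equation}

\subsubsection{Attitude} With $e_{\phi\theta}=T-T_r$,
\begin{equation}\label{eq:wr}
\begin{aligned}
\omega_{\phi\theta,r}&=-k_{\phi\theta}M^{-1}u_{\phi\theta},\\
\omega_{\psi,r}&=-k_\psi u_\psi-\ell^T\omega_{\phi\theta}.
\end{aligned}
\end{equation}

\subsubsection{Angular velocity}
\[
e_\omega=\omega-\omega_r,\qquad \tau=-k_\omega u_\omega .
\]

The controller is defined on the set $\Omega$ of pairs $(\chi,t)$ at which $F_z\ne0$ and $e_p,e_v,e_{\phi\theta},e_\psi,e_\omega$ are in their funnels. This set is relatively open in $\mathbb{R}^{12}\times[0,\infty)$. As in \cite{LVDW}, we take $(\chi(0),0)\in\Omega$ and regard the closed loop as an explicit equation $\dot\chi=f(\chi,t)$ on $\Omega$. We only need $f$ to be continuous. A maximal solution on some $[0,t^*)$ then exists, and if $t^*<\infty$ its graph lies in no compact subset of $\Omega$ \cite[Ch.~II]{Hartman}.

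\subsection{Stability Analysis}

\begin{thm}\label{thm}
Let the gains be any positive numbers, and let Assumptions~\ref{a:tilt}--\ref{a:inertia} hold for a maximal closed-loop solution on $[0,t^*)$. Then $v$, $\dot v$, $v_r$, $T_r$, $F_z$ and $\dot F_z$ are bounded. In particular, $F_z$ extends continuously to $t^*$ if $t^*$ is finite. Moreover:
\begin{enumerate}
\item[(a)] If $F_z(t)\neq0$ for every finite $t\le t^*$, then $t^*=\infty$ and \eqref{eq:goal} holds for all $t\ge0$.
\item[(b)] If $\inf|F_z|>0$, then in addition $\omega$, $\omega_r$, $\tau$ and all feedback terms are bounded on $[0,\infty)$.
\end{enumerate}
\end{thm}

\begin{rem}
In case (b) all closed-loop signals are thus bounded, with the understanding that $p$ and $\psi$ are bounded relative to their references. The further hypotheses of \cite[Thm.~1]{LVDW} are
\begin{equation}\label{eq:old}
\frac{k_{v_{xy}}}{k_{v_z}}>\frac{\max_i\rho_{\phi\theta_i}(0)}{4\cos^2\bar\pi},\qquad |T_{r,i}|\le1+\rho_{\phi\theta_i}.
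\end{equation}
The first is not needed, and the second holds everywhere in $\Omega$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm}]
On $[0,t^*)$ every error is in its funnel and is therefore bounded. In Steps 1--3, Lemma~\ref{lem} is applied with $A$ the identity.

\emph{Step 1: position and yaw.} By \eqref{eq:split} and the control law,
\[
\dot e_p=-k_pu_p+(e_v-\dot p_r),\quad
\dot e_\psi=-k_\psi u_\psi+(e_{\omega_\psi}-\dot\psi_r).
\]
By Lemma~\ref{lem}, $u_p$ and $u_\psi$ are regular. Hence $v_r$ is regular, and $v$ and $\dot\psi$ are bounded. By Assumption~\ref{a:dist}, so is $F_d$.

\emph{Step 2: velocity.} We have $c_\theta c_\phi\ge\cos^2\bar\pi$ and
\[
\dot e_{v_z}=-\frac{k_{v_z}c_\theta c_\phi}{m}\,u_{v_z}+\Big(\frac{F_{d,z}}{m}-g-\dot v_{z,r}\Big).
\]
By Lemma~\ref{lem}, $u_{v_z}$ and $F_z$ are regular. So $\dot v$ and $\dot e_v$ are bounded, by \eqref{eq:split}. The reference $T_r=T-e_{\phi\theta}$ is bounded, and \eqref{eq:Tr} reads
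\begin{equation}\label{eq:key}
k_{v_{xy}}u_{v_{xy}}=-F_zR_\psi T_r .
\end{equation}
Thus $u_{v_{xy}}$ is bounded, and it is regular by \eqref{eq:reg}. This proves the first assertion.

In Steps 3 and 4, suppose that $\inf|F_z|>0$.

\emph{Step 3: tilt.} Now $1/F_z$, $R_\psi$ and $u_{v_{xy}}$ are regular, so $T_r$ is regular. Since
\[
\dot e_{\phi\theta}=-k_{\phi\theta}u_{\phi\theta}+(Me_{\omega_{\phi\theta}}-\dot T_r),
\]
Lemma~\ref{lem} shows that $u_{\phi\theta}$ is regular.

\emph{Step 4: angular velocity.} By \eqref{eq:wr},
\[
e_\omega=L\omega-a,\qquad a=-(k_{\phi\theta}M^{-1}u_{\phi\theta},\ k_\psi u_\psi).
\]
Hence $\omega=L^{-1}(e_\omega+a)$ is bounded, and so are $\omega_r$, $\dot\eta$ and $\tau_d$. Modulo $2\pi$ in $\psi$, the attitudes with $|\phi|,|\theta|\le\bar\pi$ form a compact set. So $M^{-1}$, $L$, $G$ and $a$ are regular, and $G$ stays in a compact set of P-matrices. Since
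\begin{equation}\label{eq:ew}
\dot e_\omega=-k_\omega Gu_\omega+\big(G(\tau_d-\omega\times I\omega)+\dot L\omega-\dot a\big),
\end{equation}
Lemma~\ref{lem} bounds $u_\omega$ and $\tau$.

\emph{Step 5: continuation.} Assume the hypothesis of (a) and suppose $t^*<\infty$. Then $F_z$ is continuous and nonzero on $[0,t^*]$, so Steps 3 and 4 apply. The state, $1/F_z$ and all feedback terms are bounded, and $|\phi|,|\theta|\le\bar\pi$. The graph thus lies in a compact subset of $\Omega$, which is impossible. So the solution remains in $\Omega$ for all $t\ge0$, which gives (a). Steps 1--4 then give (b).
\end{proof}

\begin{rem}\label{r:mod}
If $\omega_{\phi\theta}$ is replaced by $\omega_{\phi\theta,r}$ in the second line of \eqref{eq:wr}, then Theorem~\ref{thm} holds without Assumption~\ref{a:inertia}. The yaw equation in Step 1 only gains the bounded term $\ell^Te_{\omega_{\phi\theta}}$. In Step 4, $L$ becomes the identity and $a$ becomes $\omega_r$, now a smooth function of $\eta$, $u_{\phi\theta}$ and $u_\psi$. Then $G=I^{-1}$ is symmetric positive definite.
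\end{rem}

\section{EXAMPLES}\label{sec:ex}

\subsection{The Standard Quadrotor}

The principal moments of any rigid body satisfy the triangle inequalities. The next result therefore covers every vehicle whose body axes are principal axes.

\begin{prop}\label{p:ok}
Let $I=R_{IB}\diag(\lambda_1,\lambda_2,\lambda_3)R_{IB}^T$ with $\lambda_i>0$ and $|\lambda_2-\lambda_3|\le\lambda_1$. Then Assumption~\ref{a:inertia} holds for every $\bar\pi<\pi/2$.
\end{prop}

\begin{proof}
For any inertia, $G$ has the same determinant and first two rows as $I^{-1}$. So only the minors indexed by $\{3\}$, $\{2,3\}$ and $\{1,3\}$ can fail to be positive. They have the signs of $G_{33}$ and of $(G^{-1})_{ii}=I_{ii}-\ell_iI_{i3}$, $i=1,2$.

Write $I=QKQ^T$ with $Q=R_z(\psi)R_y(\theta)$. Then $K_{11}=\lambda_1$, $K_{12}=K_{13}=0$, and
\[
K_{22}=\lambda_2c_\phi^2+\lambda_3s_\phi^2,\qquad K_{23}=(\lambda_2-\lambda_3)s_\phi c_\phi .
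\]
The rows of $Q$ are $q_1=(c_\psi c_\theta,-s_\psi,c_\psi s_\theta)$, $q_2=(s_\psi c_\theta,c_\psi,s_\psi s_\theta)$ and $q_3=(-s_\theta,0,c_\theta)$. They satisfy
\begin{align*}
\ell_1q_1+\ell_2q_2+q_3&=(0,0,1/c_\theta),\\
q_1-\ell_1q_3&=(c_\psi/c_\theta,-s_\psi,0),\\
q_2-\ell_2q_3&=(s_\psi/c_\theta,c_\psi,0).
\end{align*}
Hence $G_{33}=(K^{-1})_{33}>0$ and
\begin{align*}
(G^{-1})_{11}&=\lambda_1c_\psi^2+K_{22}s_\psi^2-K_{23}s_\theta s_\psi c_\psi,\\
(G^{-1})_{22}&=\lambda_1s_\psi^2+K_{22}c_\psi^2+K_{23}s_\theta s_\psi c_\psi .
\end{align*}
Both forms in $(c_\psi,s_\psi)$ are positive definite, because $K_{23}^2\le\lambda_1(\lambda_2+\lambda_3)s_\phi^2c_\phi^2\le\lambda_1K_{22}$.
\end{proof}

\subsection{An Inertia with a Negative Minor}

We reverse the argument of Lemma~\ref{lem}. Let $y$ consist of $t$ and some state variables, and let $y^*$ be a point with time coordinate $0$. Let $W(y)$ be continuous near $y^*$, positive along solutions, and zero at $y^*$. Suppose that for some $c,\delta>0$ the solutions satisfy
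\begin{equation}\label{eq:trap}
\dot W\le-c\|\dot y\|\quad\text{whenever }\|y-y^*\|<\delta .
\end{equation}
Then $W+c\|y-y^*\|$ is nonincreasing in this ball. A solution on which it starts below $c\delta$ never leaves the ball. Since $t$ is a coordinate of $y$, that solution has $t^*\le\delta$.

\begin{prop}\label{p:bad}
Suppose $G(\eta^*)$ has a negative principal minor, where $|\phi^*|,|\theta^*|<\bar\pi$. Take $F_d=\tau_d=0$, $p_r=0$, $\psi_r=\psi^*$, and any gains and performance functions. Then some maximal solution satisfies Assumption~\ref{a:tilt} and $F_z\ge1/2$, but has $t^*<\infty$ and unbounded $\tau$.
\end{prop}

\begin{proof}
We first find $S$ and $w\ge0$, supported on $S$, with $(w^TG(\eta^*))_j<0$ for $j\in S$. If $G_{33}<0$, take $S=\{3\}$ and $w_3=1$. Otherwise a minor indexed by $S=\{i,3\}$ is negative, so $G_{i3}G_{3i}>G_{ii}G_{33}\ge0$ with $G_{ii}>0$. After changing the sign of the third error coordinate if necessary, $G_{i3},G_{3i}<0$. Take $w_3=1$ and $G_{33}/|G_{i3}|<w_i<|G_{3i}|/G_{ii}$.

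Let $y=(\chi,t)$ and define $y^*$ as follows. Take $t=0$, $p=0$ and $\eta=\eta^*$. Choose $v$ so that $F_z=1$ and $T_r=T$, which is possible since $\sigma$ is onto. Choose $\omega$ so that $\xi_\omega$ is $1$ on $S$ and $0$ elsewhere, which is possible since $L$ is invertible. Then $y^*$ is a limit of admissible initial points.

Near $y^*$, $a$ is a smooth function of $(p,v,\eta,t)$, and $\dot p,\dot v,\dot\eta$ are bounded. So the bracket in \eqref{eq:ew} is bounded there. Define $W$ by \eqref{eq:W} for the error $e_\omega$. Near $y^*$, $-\dot W$ is at least a positive constant times $1+\|u_\omega\|$, while $\|\dot y\|=O(1+\|u_\omega\|)$. Thus \eqref{eq:trap} holds, and a small $\delta$ ensures the bounds on tilt and thrust. The torque is unbounded, as otherwise the graph would lie in a compact subset of $\Omega$.
\end{proof}

For example, the rigid body with
\[
I_B=\begin{bmatrix}3&0&-1\\0&3&0\\-1&0&3\end{bmatrix}
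\]
has principal moments $2,3,4$, and $G_{33}=(3-t_\theta)/8$ at $\phi=\psi=0$. With $\tan\bar\pi>3$ and gains satisfying \eqref{eq:old}, this contradicts \cite[Thm.~1]{LVDW}.

\subsection{A Force Depending on the Angular Velocity}\label{sec:dist}

In the last two examples, $m$ and all gains equal $1$, $I$ is the identity, $\bar\pi=\pi/4$, and $p_r$, $\psi_r$, $\tau_d$ vanish. All errors share one decreasing performance function $\rho$ with $\rho(0)=1$. Then Assumption~\ref{a:inertia} and \eqref{eq:old} hold. We consider motions in the $xz$-plane, with $p_y=\phi=\psi=0$. For these, $\omega_\theta=\dot\theta$ and
\begin{equation}\label{eq:planar}
\begin{gathered}
\ddot\theta=-u_{\omega_\theta},\qquad u_{\phi\theta_1}=-c_\theta(\dot\theta-e_{\omega_\theta}),\\
T_{r,1}=s_\theta-e_{\phi\theta_1},\qquad (u_{v_x},u_{v_z})=-F_z(T_{r,1},1).
\end{gathered}
\end{equation}

Let $F_d=(-2\omega_\theta,0,0)$, which is linear in the state and independent of $t$. Let $y=(p,v,\theta,t)$ and $W=\rho-e_{\phi\theta_1}$. Define $y^*$ by $p=0$, $\theta=0$, $t=0$, with $v$ chosen so that $F_z=1$ and $T_{r,1}=-1$. Then $W(y^*)=0$. Near $y^*$ we have $\dot e_{v_x}=-2\omega_\theta+O(1)$ and $\dot F_z=O(1)$, so
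\[
\dot W=\Big(\frac{2\sigma'(\xi_{v_x})}{\rho^2F_z}-c_\theta\Big)\omega_\theta+O(1).
\]
The bracket is at least $1/2$ near $y^*$. By \eqref{eq:planar}, $\omega_\theta\to-\infty$ as $y\to y^*$, and $\|\dot y\|=O(1+|\omega_\theta|)$. Thus \eqref{eq:trap} holds. A planar solution starting near $y^*$ with $\omega=\omega_r$ ends in finite time, although its tilt is small and $F_z\ge1/2$. So Assumption~\ref{a:dist} cannot be dropped.

\subsection{A Thrust Tending to Zero}

Prescribe
\[
\theta(t)=\tfrac12\exp(-t)\sin(\exp t),\qquad F_z(t)=\exp(-2t).
\]
Then $|\theta|\le1/2$, $\dot\theta$ is bounded, $\ddot\theta$ is unbounded, and $\ddot\theta$ and $\theta^{(3)}$ are $O(\exp 2t)$. Any $C^1$ signal $u$ is the feedback term of the error $e=\rho\,\sigma^{-1}(\rho u)$. This error is in its funnel, and $\dot e=O(1+|u|+|\dot u|)$.

The four equations \eqref{eq:planar} therefore define, in turn, $e_{\omega_\theta}$, $e_{\phi\theta_1}$, $T_{r,1}$ and $e_v$, with $e_{v_y}=0$. The first three are bounded, with derivatives $O(\exp 2t)$. The factor $F_z$ then makes $u_v$ regular, and hence $e_v$ too.

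Let $p$ solve $\dot p=-u_p+e_v$ with $p(0)=0$. By Lemma~\ref{lem}, $p$ exists for all $t\ge0$ and $v=\dot p$ is regular. Finally, put
\[
F_d(t)=\dot v+\mathbf{g}-R_{IB}F_T ,
\]
a smooth bounded function of time. We have constructed a global closed-loop solution that meets every hypothesis of \cite[Thm.~1]{LVDW} for all $t\ge0$. Its torque $\tau=(0,\ddot\theta,0)$ is unbounded. So $F_z\neq0$ does not suffice in Theorem~\ref{thm}(b).

\section{CONCLUSION}\label{sec:con}

Under Assumptions~\ref{a:tilt}--\ref{a:inertia}, the stability analysis of the controller of \cite{LVDW} reduces to Lemma~\ref{lem} and the identity \eqref{eq:key}. For all positive gains, nonzero thrust gives prescribed performance, and thrust bounded away from zero gives bounded signals. As in \cite{LVDW}, the conditions on tilt and thrust are hypotheses on the trajectory. We have not settled the borderline case in which the principal minors of $G$ are all nonnegative but one of them vanishes at some admissible attitude. The change in Remark~\ref{r:mod} avoids that case altogether.

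\end{document}
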